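# Multiclass Regret with Stochastic Features via Order-Free Shattering

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize online classification with adversarial labels from an arbitrary label space, when the features are i.i.d. from an unknown distribution. Learnability is governed by a combinatorial parameter that we call the *order-free dimension*. If it is infinite, the minimax regret over $T$ rounds is at least $T/2$. If it is finite, the regret is $O(\sqrt T\log^5T)$, whatever the number of labels. The same parameter decides learnability when the adversary sees $o(T)$ features in advance.

Unlike the binary case, the problem is strictly harder than PAC learning and strictly easier than fixed design prediction. The upper bound follows from a one-sided version of stochastic sequential covering that does not count label patterns. Using Davenport–Schinzel sequences, we also show that the extra factor cannot be removed entirely: some learnable class forces $\omega(\sqrt T)$ mistakes even on realizable data.

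**Keywords:** online learning, multiclass learnability, stochastic sequential covering, minimax regret

## 1 Introduction

In online classification, a predictor receives features $x_1,\dots,x_T$ one at a time. After seeing $x_t$ it outputs a distribution $\hat y_t$ over a label space $\mathcal Y$, and Nature then reveals a label $y_t$. The regret against a class $\mathcal H\subset\mathcal Y^{\mathcal X}$ is
$$
R(\hat y^T,y^T,\mathcal H\mid x^T)=\sum_{t=1}^T\bigl(1-\hat y_t(y_t)\bigr)-\inf_{h\in\mathcal H}\sum_{t=1}^T1\{h(x_t)\ne y_t\}.
$$
Lazaric and Munos (2009) proposed the *hybrid* model, in which the features are i.i.d. from an unknown distribution and the labels are adversarial. They showed that binary classes of finite VC dimension have regret $\tilde O(\sqrt T)$. Wu, Heidari, Grama and Szpankowski (2022) developed this into a general method, *stochastic sequential covering*. For binary labels, these works show that random features make online learning possible exactly when PAC learning is.

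Both arguments take a union bound over the label patterns of $\mathcal H$ on a sample. With an unbounded label space, even a very simple class can have infinitely many patterns. A label can also encode the features that preceded it, which destroys the permutation symmetry of the labeled sample. We ask: *for which classes do random features make online learning possible, and at what rate?*

We write $\tilde r^{\Delta}_T(\mathcal H)$ for the minimax regret when Nature sees $\Delta$ features in advance (Section 2). The hybrid model is $\Delta=0$, and the expected worst case regret of Wu et al. (2022) is $\Delta=T$.

**Summary of results.** The answer is given by the following parameter.

**Definition (Order-Free Dimension).** *A nonempty class shatters the empty set. A class shatters a nonempty finite set $S$ if, for* **every** *$x\in S$, there are two labels $y$ for which the subclass with $h(x)=y$ shatters $S\setminus\{x\}$. The order-free dimension $\mathsf{OF}(\mathcal H)$ is the supremum of the sizes of the sets shattered by $\mathcal H$.*

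On a shattered set, Nature can force a deterministic predictor to err at every point, even if the predictor chooses the order of the points adaptively. Our main result is the following.

**Theorems 3 and 4 (Informally).** *Let $|\mathcal H|\ge2$. If $\mathsf{OF}(\mathcal H)=d<\infty$, then*
$$
\sqrt{T/8}\;\le\;\tilde r_T^{\Delta}(\mathcal H)\;\le\;C_d\left(\sqrt T\log^5T+\Delta\log^5(eT/\Delta)\right).
$$
*If $\mathsf{OF}(\mathcal H)=\infty$, then $\tilde r_T^0(\mathcal H)\ge T/2$, even for realizable labels and a known distribution.*

Thus the hybrid regret of every nontrivial class is either $\tilde\Theta(\sqrt T)$ or $\Theta(T)$. Example 1 gives a one-parameter class that is PAC learnable by empirical risk minimization and has linear regret. Two further results explain the form of the upper bound.

**Theorems 5 and 6 (Informally).** *There is a class with $\mathsf{OF}\le2$ and $\tilde r^\Delta_T\ge\Delta/2$. There is a class with finite $\mathsf{OF}$ and $\tilde r_T^0/\sqrt T\to\infty$. Both bounds hold for realizable labels.*

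In contrast, a binary VC class admits $O(\log T)$ expected mistakes on realizable labels (Wu et al., 2022).

The main step of the proof concerns *witnesses*, which are shattered tuples that can survive at most one label of a given point. Along any decreasing sequence of $N$ subclasses, a family of only $\tilde O(N)$ tuples provides a typical point with a witness at all but $O(1)$ stages (Lemma 3). This nearly linear bound gives the exponent $1/2$ in every dimension.

**Related work.** For arbitrary label spaces, PAC learnability is characterized by the DS dimension (Daniely and Shalev-Shwartz, 2014; Brukhim et al., 2022). Adversarial online learnability is characterized by the Littlestone dimension (Hanneke et al., 2023). Fixed design, or transductive, learnability is characterized by the level-constrained Littlestone dimension (Hanneke et al., 2024). To our knowledge, no such characterization was available for the hybrid model. Recent work on that model gives optimal covers for binary classes (Wu and Szpankowski, 2026) and oracle-efficient algorithms (Buzaglo and Hazan, 2026).

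The closest result is due to Raman, Subedi and Tewari (2024). They exhibit a PAC learnable class with linear regret when Nature sees all the features in advance. Theorem 5 uses their construction. Our upper bound shows that this class becomes learnable as soon as the lookahead is $o(T)$.

The game behind our definition is self-directed learning (Goldman and Sloan, 1994; Devulapalli and Hanneke, 2024). We use the largest set on which *every* prediction can be made wrong, rather than the total number of mistakes. Hanneke and Shaeiri (2026) study the model in which the adversary chooses the order.

Several of our tools adapt known ideas:

- Voting by shattered tuples appears in Hanneke (2012) and Goel et al. (2023). Weight doubling and the rank argument follow Littlestone (1988).
- Experts indexed by update times come from Ben-David et al. (2009) and Hanneke et al. (2023). Ashkezari and Ben-David (2026) use one-sided covers for Littlestone classes.
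- Lemma 2 is a weak form of the interval chain bounds of Alon et al. (2008).
- Theorem 1 applies the update of Cesa-Bianchi et al. (2007) in a tree of experts, in the spirit of Blanchard (2025).

## 2 Problem Formulation

Let $\mathcal X$ and $\mathcal Y$ be arbitrary sets, and let $\mathcal H\subset\mathcal Y^{\mathcal X}$ be nonempty. A prediction rule $\phi$ maps $(x^t,y^{t-1})$ to a finitely supported distribution $\hat y_t$. A labeling rule $\psi$ with *lookahead* $\Delta\in\{0,\dots,T\}$ sets $y_t=\psi_t(x^{\min\{t+\Delta,T\}})$. We study
$$
\tilde r_T^\Delta(\mathcal H)=\inf_\phi\ \sup_\nu\ \sup_\psi\ \mathbb E_{x^T\sim\nu^T}\left[R(\hat y^T,y^T,\mathcal H\mid x^T)\right].
$$
The predictor does not know $\nu$, while $\psi$ may depend on both $\nu$ and $\phi$. Randomizing $\psi$ does not change the value. To avoid measurability assumptions, $\nu$ ranges over countably supported distributions. No bound depends on the size of the support.

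A labeled sequence is *realizable* if some $h\in\mathcal H$ agrees with all of it. Logarithms are natural unless a base is shown. The letter $C$ denotes a constant that depends only on the dimension $d$ and may change between occurrences.

For $V\subset\mathcal H$, let $V_{x,y}=\{h\in V:h(x)=y\}$. For a tuple $u=(u_a)_{a\in A}$ and $S\subset A$, let $u_S=(u_a)_{a\in S}$.

**Definition 1.** *A class $V$ shatters the empty tuple if and only if $V\neq\emptyset$. It shatters a nonempty finite tuple $(u_a)_{a\in A}$ of points if and only if, for every $a\in A$, there are at least two labels $y$ such that $V_{u_a,y}$ shatters $u_{A\setminus\{a\}}$. We let $\mathsf{OF}(\mathcal H)$ be the supremum of the lengths of the tuples shattered by $\mathcal H$.*

By induction, shattering is preserved when $V$ is enlarged. It is therefore also preserved on passing to a subtuple. The entries of a shattered tuple are distinct, since $(x,x)$ is never shattered.

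**Proposition 1.** *$\mathsf{OF}(\mathcal H)$ is at least the DS dimension and at most the level-constrained Littlestone dimension. For binary labels it equals the VC dimension.*

*Proof.* A pseudo-cube is a finite nonempty set of patterns in which each pattern has, for each coordinate, a neighbor differing only at that coordinate. The DS dimension is the supremum of the lengths of tuples on which the patterns of $\mathcal H$ contain a pseudo-cube. Every coordinate of a pseudo-cube takes at least two values, and fixing one of them leaves a pseudo-cube. The first claim follows by induction.

For the second claim, unfold Definition 1 in a fixed order. This gives a Littlestone tree with a single point on each level, which is a level-constrained tree. In particular, a shattered $m$-tuple carries at least $2^m$ patterns. Together with the first claim, this proves the third. ∎

Both gaps can be infinite. Theorem 5 shows this for the second inequality, and the next example shows it for the first.

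**Example 1 (Quantizing one parameter).** A feature $x$ is a finite set of rationals, and $h_\theta(x)=|\{a\in x:a\le\theta\}|$ for $\theta\in\mathbb R$. Each labeled example is fitted by an interval of parameters, and three intervals produce at most seven membership patterns. The loss class therefore has VC dimension at most 2, so empirical risk minimization is an agnostic PAC learner.

Nevertheless $\mathsf{OF}=\infty$. We claim that for every $m$ and every nonempty open interval $I$, there are finite sets of rationals $u_1,\dots,u_m\subset I$ that $\{h_\theta:\theta\in I\}$ shatters, even after arbitrary points outside $I$ are added to them. The case $m=0$ is trivial.

For the inductive step, choose $2m$ open subintervals $I_{a,\beta}$ with disjoint closures, where $a\in[m]$ and $\beta\in\{0,1\}$. Inside $I_{a,\beta}$, place the construction for the $m-1$ indices other than $a$. Add to $u_a$ a point between $I_{a,0}$ and $I_{a,1}$ that lies in none of the subintervals. The label of $u_a$ is then constant on each of these two intervals, with different values. The parameters in either interval shatter the remaining features, which proves the claim.

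## 3 Upper Bounds on Regret via One-Sided Stochastic Covers

A finite family cannot reproduce every hypothesis when there are infinitely many labels. We therefore change the covers of Wu et al. (2022) in two ways. Covering functions may read past labels, and they need only follow a hypothesis on most of the rounds where it is correct.

**Definition 2.** *An* expert *is a function $g(x^t,y^{t-1})\in\mathcal Y$. It* misses *$h$ at time $t$ if $h(x_t)=y_t\ne g(x^t,y^{t-1})$. A set $\mathcal G$ of experts is an* $E$-cover *on $(x^T,y^T)$ if, for every $h\in\mathcal H$, some $g\in\mathcal G$ misses $h$ at most $E$ times.*

We first show that such covers can be chained, although two experts that cover the same hypothesis may be far apart.

**Theorem 1.** *Let $\mathcal G_0\subset\dots\subset\mathcal G_J$ be finite sets of experts with $|\mathcal G_0|=1$, and let $E_0\ge\dots\ge E_J\geq 0$. There is a prediction rule whose regret is at most*
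$$
E_J+\sum_{j=1}^J\left(2^{j-J}E_{j-1}+32\cdot2^{J-j}\log|\mathcal G_j|\right)
$$
*on every sequence on which each $\mathcal G_j$ is an $E_j$-cover.*

*Proof.* For a rule $A$, let $\rho_t(A)$ be the probability that it assigns to $y_t$. Put
$$
\rho(A)=\sum_t\rho_t(A),\qquad \|A-B\|=\sum_t|\rho_t(A)-\rho_t(B)|,\qquad \lambda_j=2^{j-J}/8.
$$
Set $A_{J+1}(g)=g$ for $g\in\mathcal G_J$. For $j=J,\dots,1$ and $b\in\mathcal G_{j-1}$, define
$$
\gamma_t(A)=\rho_t(A)-\rho_t(b)-\lambda_j|\rho_t(A)-\rho_t(b)|.
$$
Let $A_j(b)$ be the mixture of the rules $A_{j+1}(g)$, $g\in\mathcal G_j$, whose weights at time $t$ are proportional to $\prod_{s<t}\bigl(1+\frac{\lambda_j}4\gamma_s(A_{j+1}(g))\bigr)$.

Since $\rho_t(b)\in\{0,1\}$, the quantity $\gamma_t(A)$ is affine in $\rho_t(A)\in[0,1]$. Round $t$ therefore multiplies the total weight by $1+\frac{\lambda_j}4\gamma_t(A_j(b))$. Compare the final total weight with the weight of one rule $A'=A_{j+1}(g)$. Using $v-v^2\le\log(1+v)\le v$ for $|v|\le1/2$, and $\gamma_t(A')^2\le4|\rho_t(A')-\rho_t(b)|$, we obtain
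$$
\begin{aligned}
\rho(A_j(b))-\lambda_j\|A_j(b)-b\|
&\ge \rho(A')-2\lambda_j\|A'-b\|-\frac{4\log|\mathcal G_j|}{\lambda_j}\\
&\ge \rho(A')-\lambda_{j+1}\|A'-g\|-2\lambda_j\|g-b\|-\frac{4\log|\mathcal G_j|}{\lambda_j}.
\end{aligned}
$$
Our rule is $A=A_1(g_0)$, where $\mathcal G_0=\{g_0\}$. For any choice of $g_j\in\mathcal G_j$, these inequalities telescope to
$$
\rho(A)\ge \rho(g_J)-\sum_{j=1}^J\left(2\lambda_j\|g_j-g_{j-1}\|+\frac{4\log|\mathcal G_j|}{\lambda_j}\right).\tag{1}
$$

Fix $h$, and choose $g_j\in\mathcal G_j$ that misses $h$ at most $E_j$ times. Let $U=\max_j\rho(g_j)-\rho(h)$, attained at $j^*$, and let $U_+=\max\{U,0\}$. Then $U\ge-E_J$. The distance $\|g_j-h\|$ equals $\rho(g_j)-\rho(h)$ plus twice the number of misses. Hence $\|g_j-g_{j-1}\|\le2U_++4E_{j-1}$.

Apply (1) after replacing $g_j$ by $g_{j^*}$ for all $j>j^*$. Since $\sum_{j\le J}4\lambda_j\le1$,
$$
\rho(h)-\rho(A)\le U_+-U+\sum_{j=1}^J\left(8\lambda_jE_{j-1}+\frac{4\log|\mathcal G_j|}{\lambda_j}\right).
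$$
The result follows from $U_+-U\le E_J$. ∎

For the rest of this section, assume $\mathsf{OF}(\mathcal H)\le d$ with $d\ge1$.

### 3.1 Small Families of Witnesses

A tuple $u$ is a *witness for $x$ in $V$* if $V$ shatters $u$ and there is at most one label $y$ such that $V_{x,y}$ shatters $u$. If such a label exists, we say that $u$ *votes* for it. The empty tuple is a witness exactly when $V$ is nonempty and determines the label of $x$. Witnesses thus extend the certification used by Wu et al. (2022) for classes of finite star number.

Fix a chain $\mathcal H\supset V_1\supset\dots\supset V_{N+1}\ne\emptyset$. We say that $u$ *serves* the pair $(x,b)\in\mathcal X\times[N]$ if $V_{b+1}$ shatters $u$ and there is at most one label $y$ such that $(V_b)_{x,y}$ shatters $u$. In that case, $u$ is a witness for $x$ in every $V$ with $V_{b+1}\subset V\subset V_b$.

A *cut* of $[N]$ is a partition into $d+1$ nonempty intervals $Q_0<\dots<Q_d$. The dimension bound enters the proof only through the next lemma.

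**Lemma 1.** *Let $(Q_0,\dots,Q_d)$ be a cut, let $u_0,\dots,u_d\in\mathcal X$, and let $b(a,c)\in Q_c$ for $0\le a,c\le d$. Then there are $a$, $c$ and $S\subset\{0,\dots,d\}\setminus\{a\}$ such that $u_S$ serves $(u_a,b(a,c))$.*

*Proof.* Suppose not. Put $W_c=V_{\min Q_c}$ and $W_{d+1}=V_{N+1}$. We show by downward induction on $c$ that $W_c$ shatters $u_A$ whenever $|A|=d+1-c$. For $c=d+1$, this says that $V_{N+1}\neq\emptyset$.

Let $c\le d$, $|A|=d+1-c$ and $a\in A$. Put $S=A\setminus\{a\}$ and $b=b(a,c)$. The class $V_{b+1}$ contains $W_{c+1}$, so it shatters $u_S$. Since $u_S$ does not serve $(u_a,b)$, there are two labels $y$ for which $(V_b)_{u_a,y}$ shatters $u_S$. The same labels work for $W_c\supset V_b$. This holds for every $a\in A$, so $W_c$ shatters $u_A$.

For $c=0$ we obtain a shattered tuple of length $d+1$, a contradiction. ∎

There are about $N^d$ cuts, but a nearly linear number of them suffices. Call a family of cuts *$q$-separating* if every subset of $[N]$ with at least $q$ elements meets all the intervals of some cut in the family.

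**Lemma 2.** *There is an integer $q=q(d)\geq 4$ such that, for every $N\ge q$, the set $[N]$ has a $q$-separating family of at most $CN\log^2N$ cuts.*

The short proof is in Appendix A. We keep this value of $q$ from now on.

**Lemma 3.** *For every $N\ge q$ there are integers $n,w\le CN\log^3N$ with the following property. Fix a chain as above and a distribution $\nu$, and draw $z\sim\nu^n$. As a function of $z$, one can choose a family $\mathcal W$ of at most $w$ subsets of $[n]$, each of size at most $d$, such that*
$$
\mathbb E_z\sum_{b=1}^N\nu\{x:\text{no }z_S\text{ with }S\in\mathcal W\text{ serves }(x,b)\}\le2q+1.
$$

*Proof.* Let $\mathcal T$ be the family from Lemma 2, and put $F=|\mathcal T|$. We build $\mathcal W$ in rounds, starting from the empty family. Each round uses $8dF$ fresh coordinates of $z$.

Condition on the previous rounds. Let $D(x)\subset[N]$ be the set of $b$ for which $(x,b)$ is not yet served, and let $\Gamma=\mathbb E_{x\sim\nu}|D(x)|$. Split $D(x)$, in increasing order, into $\lfloor|D(x)|/q\rfloor$ groups of size $q$ and a remainder. Assign to each group a cut in $\mathcal T$ all of whose intervals it meets.

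Two groups of the same point receive different cuts. Indeed, if the earlier group meets the last interval of a cut, then the later group cannot meet its first interval. Let $U_\tau$ be the set of points that have a group assigned to $\tau$. Call $\tau$ *large* if $\nu(U_\tau)\ge1/F$. Since $\sum_\tau\nu(U_\tau)\ge\Gamma/q-1$,
$$
\sum_{\tau\text{ large}}\nu(U_\tau)\ge\Gamma/q-2.
$$

For each large $\tau$, take the first $d$ fresh coordinates that lie in $U_\tau$, if there are that many. Add all $2^d$ subsets of their indices to $\mathcal W$. The expected number of fresh coordinates in $U_\tau$ is at least $8d$, so by Chebyshev's inequality this succeeds with probability at least $1/2$. Given success, the chosen points $u_1,\dots,u_d$ are i.i.d. from $\nu(\cdot\mid U_\tau)$.

Let $u_0$ be a further independent draw from $\nu(\cdot\mid U_\tau)$. By Lemma 1, for some index $a$, a subtuple of the other $d$ points serves $(u_a,b)$ for some $b$ in the $\tau$-group of $u_a$. By exchangeability, $a=0$ has this property with probability at least $1/(d+1)$.

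The groups of a point are disjoint, so the gains from different cuts add. The new value $\Gamma'$ therefore satisfies
$$
\mathbb E\,\Gamma'\le\Gamma-\frac{\Gamma/q-2}{2(d+1)},
\qquad\text{that is,}\qquad
\mathbb E[\Gamma'-2q]\le\left(1-\frac1{2q(d+1)}\right)(\Gamma-2q).
$$
Initially $\Gamma=N$. After $r=\lceil2q(d+1)\log N\rceil$ rounds, $\mathbb E\,\Gamma\le2q+1$. We take $n=8dFr$ and $w=2^dFr$. ∎

### 3.2 Prediction from an Unlabeled Sample

The family in Lemma 3 depends on the entire chain, so a predictor cannot know it in advance. The following algorithm competes with all families at once.

**The witness algorithm.** The input is $z\in\mathcal X^n$. Let $P\le(n+1)^d$ be the number of sets $S\subset[n]$ with $|S|\le d$. Give each such set weight $1/P$, and start with $V=\mathcal H$. On receiving a feature $x$:

1. Call $S$ *active* if $z_S$ is a witness for $x$ in $V$.
2. Predict the label with the largest total weight of votes. Ties, and the case of no votes, are resolved by a fixed rule.
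3. If the active sets have total weight less than 1, double their weights. Call such a round *light*.
4. On receiving the label $y$, replace $V$ by $V_{x,y}$.

We write $\Phi_z(\mathbf s,x)$ for the prediction at $x$ after processing a labeled sequence $\mathbf s$.

**Lemma 4.** *Let $\mathcal W$ be any family of these index sets, and let $\xi$ be the number of rounds in which no member of $\mathcal W$ is active. The algorithm makes at most $3|\mathcal W|(1+\log_2P)+3\xi+2$ mistakes.*

*Proof.* Consider the total weight of the sets $S$ for which $V$ shatters $z_S$. It starts at most at 1. It increases by less than 1 in a light round and does not increase in any other round.

Suppose a mistake occurs in a round that is not light. At most half of the active weight voted for the true label, and every other active tuple ceases to be shattered. The total thus drops by at least $1/2$. If there are $m$ light rounds, there are consequently at most $m+2(m+1)$ mistakes.

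Each set is active in at most $1+\log_2P$ light rounds, because its weight is below 1 before each such round and then doubles. Hence $m\le|\mathcal W|(1+\log_2P)+\xi$. ∎

Given $\nu$ and $n$, define the *consensus prediction*
$$
f_{\mathbf s}(x)=\begin{cases}y&\text{if }\Pr_{z\sim\nu^n}[\Phi_z(\mathbf s,x)=y]\ge2/3,\\ \bot&\text{if there is no such label,}\end{cases}
$$
where $\bot\notin\mathcal Y$. Outside a small exceptional set, the consensus has a mistake bound that holds for *every* realizable sequence.

**Lemma 5.** *For every $\epsilon\in(0,1]$ there are positive integers*
$$
n\le C\epsilon^{-1}\log^3(e/\epsilon),\qquad M\le C\epsilon^{-1}\log^4(e/\epsilon),
$$
*depending only on $d$ and $\epsilon$, such that the following holds for every $\nu$. One can assign to each finite labeled sequence $\mathbf s$ a set $B_{\mathbf s}$ with $\nu(B_{\mathbf s})\le\epsilon$ so that every realizable sequence $(x_i,y_i)_{i\le m}$ satisfying*
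$$
x_i\notin B_{\mathbf s_{i-1}}\quad\text{and}\quad y_i\ne f_{\mathbf s_{i-1}}(x_i)\qquad\text{for all }i\le m
$$
*has $m<M$. Here $\mathbf s_i$ denotes its prefix of length $i$.*

*Proof.* Put $N=\lceil36(2q+1)/\epsilon\rceil$, and take $n,w$ from Lemma 3. Let $M=NK$, where $K$ is chosen below.

*A rank function.* A sequence has rank at least 0 if it is realizable. It has rank at least $r+1$ if $\nu(A_r(\mathbf s))>\epsilon$, where
$$
A_r(\mathbf s)=\{x:\text{for some label }y\ne f_{\mathbf s}(x),\text{ the extension }(\mathbf s,(x,y))\text{ has rank at least }r\}.
$$
By induction, rank at least $r+1$ implies rank at least $r$. If $\mathbf s$ is realizable and has finite rank $r$, set $B_{\mathbf s}=A_r(\mathbf s)$. Otherwise set $B_{\mathbf s}=\emptyset$. In both cases $\nu(B_{\mathbf s})\le\epsilon$.

If the empty sequence has finite rank, then along any sequence as in the statement the rank strictly decreases and stays nonnegative. It therefore suffices to show that the empty sequence has rank less than $M$. Suppose that its rank is at least $M$.

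*A hard random sequence.* For $i=1,\dots,M$, draw $x_i$ from $\nu$ conditioned on $A_{M-i}(\mathbf s_{i-1})$. By a fixed choice, let $y_i\ne f_{\mathbf s_{i-1}}(x_i)$ be a label for which $\mathbf s_i$ has rank at least $M-i$. The resulting sequence is realizable, and the conditional law $\nu_i$ of $x_i$ satisfies $\nu_i\le\nu/\epsilon$.

Draw $z\sim\nu^n$ independently, and run the witness algorithm on this sequence. By the definition of $f$, each prediction is wrong with probability greater than $1/3$. The expected number of mistakes thus exceeds $M/3$.

*An upper bound on the mistakes.* For a family $\mathcal W$, let $D_i(\mathcal W)$ be the set of features at which no member of $\mathcal W$ would be active in round $i$. This set is determined by $z$ and $\mathbf s_{i-1}$. Put
$$
\xi(\mathcal W)=\sum_i1\{x_i\in D_i(\mathcal W)\},\qquad p(\mathcal W)=\sum_i\nu_i(D_i(\mathcal W)).
$$
For each fixed $\mathcal W$, successive conditioning and the inequality $1+(e-1)v\le e^{2v}$ for $v\geq0$ give $\mathbb E\,e^{\xi(\mathcal W)-2p(\mathcal W)}\le1$. There are at most $(P+1)^w$ families with at most $w$ members. Jensen's inequality yields
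$$
\mathbb E\max_{|\mathcal W|\le w}\bigl(\xi(\mathcal W)-2p(\mathcal W)\bigr)\le w\log(P+1).\tag{2}
$$

Split the rounds into $N$ blocks of length $K$. Let $V_b$ be the class held by the algorithm before block $b$, and let $V_{N+1}$ be its final class. This chain consists of nonempty classes and is independent of $z$. Conditionally on the labeled sequence, Lemma 3 provides a family $\mathcal W^*$.

If round $i$ lies in block $b$ and $(x,b)$ is served by this family, then $x\notin D_i(\mathcal W^*)$. Hence
$$
\mathbb E\,p(\mathcal W^*)\le K(2q+1)/\epsilon\le M/36.
$$
By Lemma 4 and (2), the expected number of mistakes is at most
$$
3w(1+\log_2P)+3w\log(P+1)+2+M/6\le C'N\log^4N+M/6,
$$
where $C'$ depends only on $d$. For $K=\lceil6C'\log^4N\rceil$ this is at most $M/3$, a contradiction. ∎

### 3.3 Stochastic Cover for Classes with Finite Order-Free Dimension

We now remove the dependence on $\nu$. Past features cannot simply be used as $z$, because Nature has seen them and can choose later labels accordingly. Instead, we periodically recompute the consensus from features that are independent of the labeled examples in use.

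Let $L=\max\{\lceil\sqrt T\rceil,\Delta\}$ and $k=\lceil126\log T\rceil$. Let $n_j,M_j$ be the integers of Lemma 5 for $\epsilon=2^{-j}$. Let $J$ be the largest integer with
$$
2^J\le\min\left\{\frac TL,\ \frac{\sqrt T}{C_1\log^4T}\right\}.\tag{3}
$$
We choose $C_1=C_1(d)$ large enough that $kn_j\le L$ and $2^{-j}L\ge18\log T$ for all $1\le j\le J$. Assume that $T$ exceeds a constant depending on $d$, so that $J\ge0$.

**Theorem 2.** *There are sets of experts $\mathcal G_0\subset\dots\subset\mathcal G_J$, depending only on $\mathcal H,d,T,\Delta$, with $|\mathcal G_0|=1$ and $\log|\mathcal G_j|\le C2^j\log^5T$, such that the following holds. For every $\nu$ and every labeling rule with lookahead $\Delta$, with probability at least $1-1/T$, each $\mathcal G_j$ is an $E_j$-cover, where*
$$
E_j=4T2^{-j}+CL(J+1)^5.
$$

*Proof.* Divide time into epochs of length $L$, the last of which may be shorter.

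*Basic experts.* Fix $j\in[J]$ and $I\subset[T]$ with $|I|<M_j$. Let $\mathbf s_i$ list the examples $(x_t,y_t)$ with $t\in I$ that lie in epochs up to $i-3$.

In epoch $i\ge2$, the expert $e_{j,I}$ splits the first $kn_j$ features of epoch $i-1$ into $k$ samples $z$ of size $n_j$. At $x_t$, it predicts the strict majority of the $k$ labels $\Phi_z(\mathbf s_i,x_t)$. It predicts a default label if there is no strict majority, and also throughout epoch 1.

*A good event.* Let $f$ and $B$ be as in Lemma 5 with $\epsilon=2^{-j}$. Say that epoch $i\ge2$ *fails* for $(j,I)$ if either of the following occurs:

- At some time $t$ of the epoch, $f_{\mathbf s_i}(x_t)\ne\bot$ and $e_{j,I}$ predicts a different label.
- More than $2^{1-j}L$ features of the epoch lie in $B_{\mathbf s_i}$.

Since $\Delta\le L$, the list $\mathbf s_i$ is determined by the features of epochs up to $i-2$. Condition on those features. By Hoeffding's inequality, the first event has probability at most $Le^{-k/18}\le T^{-6}$. By the Chernoff bound, the second has probability at most $e^{-2^{-j}L/3}\le T^{-6}$. So epoch $i$ fails with conditional probability at most $T^{-5}$.

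Failure of epoch $i$ is determined by the features of epochs up to $i$. Any $M_j$ specified epochs of the same parity therefore all fail with probability at most $T^{-5M_j}$. There are at most $T^{2M_j}$ choices of $I$ and at most $T^{M_j}$ choices of these epochs. A union bound over them and over $j$ shows that, with probability at least $1-1/T$,
$$
\text{for every }j\text{ and }I,\text{ fewer than }2M_j\text{ epochs fail.}\tag{4}
$$
Assume (4) from now on.

*Following one hypothesis at one scale.* Fix $h\in\mathcal H$ and $j$. Build $I$ by scanning the epochs $i=2,3,\dots$ in order. Suppose that neither of the two preceding epochs has contributed to $I$, and that epoch $i$ contains a time $t$ with
$$
y_t=h(x_t),\qquad x_t\notin B_{\mathbf s_i},\qquad y_t\ne f_{\mathbf s_i}(x_t).
$$
Then add one such $t$ to $I$. At that moment, $\mathbf s_i$ is the full list of previously added examples. All the added examples agree with $h$, so Lemma 5 gives $|I|<M_j$.

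Let $X_j$ consist of epoch 1, the failing epochs, and each contributing epoch together with its two successors. Then $|X_j|\le5M_j$. In an epoch $i\notin X_j$, the expert $e_{j,I}$ can miss $h$ only at features in $B_{\mathbf s_i}$. It therefore misses $h$ at most $2^{1-j}L$ times in that epoch.

*Combining the scales.* Let $\mathcal G_0$ consist of one constant expert. Let $\mathcal G_j$ contain $\mathcal G_{j-1}$ and one further expert for each triple $(g,I,X)$, where $g\in\mathcal G_{j-1}$, $|I|<M_j$, and $X$ is a set of at most $5M_j$ epochs. This expert follows $g$ on the epochs in $X$ and follows $e_{j,I}$ elsewhere. Then
$$
\log|\mathcal G_j|\le C\sum_{a=1}^jM_a\log T\le C2^j\log^5T.
$$

Given $h$, use at every level the sets $I$ and $X_j$ constructed above, and let $g_j\in\mathcal G_j$ be the resulting expert. Put $X_0=\emptyset$. For a given epoch, let $a\le j$ be the largest level such that the epoch is not in $X_a$. Then $g_j$ misses $h$ at most $2^{1-a}L$ times in this epoch. If $a<j$, the epoch belongs to $X_{a+1}$. Since $M_a\le C2^a(a+1)^4$, the total number of misses is at most
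$$
2^{1-j}L\lceil T/L\rceil+\sum_{a=0}^{j-1}5M_{a+1}2^{1-a}L\le4T2^{-j}+CL(J+1)^5.\qquad∎
$$

**Theorem 3.** *If $\mathsf{OF}(\mathcal H)\le d$, then for all $T\ge2$ and $0\le\Delta\le T$,*
$$
\tilde r_T^\Delta(\mathcal H)\le C_d\left(\sqrt T\log^5T+\Delta\log^5(eT/\Delta)\right),
$$
*where the second term is 0 for $\Delta=0$.*

*Proof.* The regret is always at most $T$, so bounded values of $T$ are absorbed into $C_d$. Otherwise, apply Theorem 1 to the covers of Theorem 2. The exceptional event contributes at most 1 to the expected regret. Outside it, the regret is at most
$$
C\left((J+1)2^{-J}T+L(J+1)^5+J2^J\log^5T\right).
$$
By (3) and the maximality of $J$,
$$
J+1\le C\log(eT/L),\qquad 2^{-J}T\le2\max\{L,\ C_1\sqrt T\log^4T\},\qquad J2^J\log^5T\le C\sqrt T\log^2T.
$$
Substituting these bounds and the definition of $L$ completes the proof. ∎

## 4 Lower Bounds for Regret

All the bounds in this section remain valid if the predictor is told $\nu$. We describe randomized labeling rules, whose coins can then be fixed by averaging.

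**Theorem 4.** *If $|\mathcal H|\ge2$, then $\tilde r_T^0(\mathcal H)\ge\sqrt{T/8}$. If $\mathsf{OF}(\mathcal H)=\infty$, then $\tilde r_T^0(\mathcal H)\ge T/2$, even for realizable labels.*

*Proof.* For the first claim, let $\nu$ be a point mass at a feature where two hypotheses differ. In each round, choose uniformly between their two labels. The predictor has expected loss at least $T/2$. By Khintchine's inequality, the better of the two hypotheses has expected loss at most $T/2-\sqrt{T/8}$.

For the second claim, let $\nu$ be uniform on a shattered tuple of length $m$. Nature maintains the invariant that the hypotheses consistent with the past shatter the points not yet seen. At a new point, Definition 1 provides two labels that preserve the invariant, and Nature chooses one uniformly. At a repeated point it repeats the label.

The sequence is realizable, and each new point costs the predictor at least $1/2$ in expectation. The expected number of new points tends to $T$ as $m\to\infty$. ∎

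Combining Theorems 3 and 4 gives the characterization.

**Corollary 1.** *For any label space, the following are equivalent.*

1. *$\mathsf{OF}(\mathcal H)<\infty$.*
2. *$\tilde r_T^0(\mathcal H)=O(\sqrt T\log^5T)$.*
3. *$\tilde r_T^{\Delta_T}(\mathcal H)=o(T)$ for every sequence $\Delta_T=o(T)$.*
4. *A predictor that is told $\nu$ can achieve $o(T)$ expected mistakes, uniformly over $\nu$ and over realizable labeling rules without lookahead.*

The linear dependence on the lookahead is necessary. The class below is essentially that of Raman, Subedi and Tewari (2024).

**Theorem 5.** *There is a class with $\mathsf{OF}(\mathcal H)\le2$ and infinite level-constrained Littlestone dimension such that $\tilde r_T^\Delta(\mathcal H)\ge\Delta/2$ for all $1\leq\Delta\le T$, even for realizable labels.*

*Proof.* Let $\mathcal X=\mathbb N$. For a sequence $p=(p_1,\dots,p_r)$ of distinct points and $\beta\in\{0,1\}^r$, set $h_{p,\beta}(p_j)=(p,\beta^j)$, where $\beta^j$ is the prefix of length $j$. At all other points, set $h_{p,\beta}(x)=(p,\emptyset)$. Fixing $p$ and varying $\beta$ gives a level-constrained tree of depth $r$.

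Any label reveals $p$. Once $p$ is known, points outside $p$ have only one possible label. Of two points in $p$, the label of the later one determines that of the earlier one. No pair is therefore shattered after one label has been fixed, and $\mathsf{OF}(\mathcal H)\le2$.

Let $\nu$ be uniform on $[m]$. If $x_1,\dots,x_\Delta$ are distinct, Nature labels by $h_{p,\beta}$ with $p=x^\Delta$ and $\beta$ uniformly random. Each of the first $\Delta$ rounds then costs at least $1/2$. Otherwise Nature labels by a fixed hypothesis. Letting $m\to\infty$ proves the bound. ∎

Finally, the bound $\tilde O(\sqrt T)$ cannot be improved to $O(\sqrt T)$, even with a constant that depends on the class.

**Theorem 6.** *There is a class with countable feature and label spaces and finite order-free dimension such that $\tilde r_T^0(\mathcal H)/\sqrt T\to\infty$, even for realizable labels.*

In the proof, given in Appendix B, Nature may introduce unpredictable labels only along a subsequence of a fixed word. Forbidding long alternations in this word bounds the dimension. Such words can nevertheless have superlinear length, which produces the additional mistakes.

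## 5 Conclusions and Further Questions

The order-free dimension characterizes online classification with i.i.d. features for every label space and every sublinear lookahead. In the hybrid model, every learnable class has regret $\tilde O(\sqrt T)$. Neither realizability nor knowledge of the distribution enlarges the family of learnable classes.

We have not characterized the endpoint $\Delta=T$, where Theorems 4 and 5 show that finite order-free dimension is necessary but not sufficient. Our constant $C_d$ is doubly exponential in $d$, and the best dependence is open. The worst case growth of $\tilde r_T^0/\sqrt T$ in fixed dimension is also open: it is $O(\log^5T)$, and it is unbounded once the dimension is large enough.

## References

- N. Alon, H. Kaplan, G. Nivasch, M. Sharir and S. Smorodinsky. Weak ε-nets and interval chains. *Journal of the ACM*, 2008.
- S. Ashkezari and S. Ben-David. Optimal multiclass online regret with arbitrary label spaces. arXiv:2610.32339, 2026.
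- S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
- M. Blanchard. Agnostic smoothed online learning. *STOC*, 2025.
- N. Brukhim, D. Carmon, I. Dinur, S. Moran and A. Yehudayoff. A characterization of multiclass learnability. *FOCS*, 2022.
- G. Buzaglo and E. Hazan. Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760, 2026.
- N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.
- P. Devulapalli and S. Hanneke. The dimension of self-directed learning. *ALT*, 2024.
- S. Goel, S. Hanneke, S. Moran and A. Shetty. Adversarial resilience in sequential prediction via abstention. *NeurIPS*, 2023.
- S. Goldman and R. Sloan. The power of self-directed learning. *Machine Learning*, 1994.
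- S. Hanneke. Activized learning: transforming passive to active with improved label complexity. *JMLR*, 2012.
- S. Hanneke, S. Moran, V. Raman, U. Subedi and A. Tewari. Multiclass online learning and uniform convergence. *COLT*, 2023.
- S. Hanneke, V. Raman, A. Shaeiri and U. Subedi. Multiclass transductive online learning. *NeurIPS*, 2024.
- S. Hanneke and A. Shaeiri. A theory of adversary-directed online learning. arXiv:2612.00319, 2026.
- S. Hart and M. Sharir. Nonlinearity of Davenport–Schinzel sequences and of generalized path compression schemes. *Combinatorica*, 1986.
- A. Lazaric and R. Munos. Hybrid stochastic-adversarial on-line learning. *COLT*, 2009.
- N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 1988.
- V. Raman, U. Subedi and A. Tewari. Smoothed online classification can be harder than batch classification. *NeurIPS*, 2024.
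- C. Wu, M. Heidari, A. Grama and W. Szpankowski. Expected worst case regret via stochastic sequential covering. arXiv:2209.04417, 2022.
- C. Wu and W. Szpankowski. Tight stochastic sequential covers for general VC classes with unknown i.i.d. features. arXiv:2611.00788, 2026.

## Appendix A. Proof of Lemma 2

The family of all cuts of $[m]$ is $(d+1)$-separating and has at most $m^d$ members. We improve on it by the following step.

**Claim.** *If $[m]$ has an $s$-separating family of size $F$, then $[2^m]$ has a $4^s$-separating family of size at most $2^{m+1}F$.*

Identify $[2^m]$ with the binary strings of length $m$ in lexicographic order. For a string $e$, let $\pi_e^-(v)$ be the first position at which $v$ and $e$ differ if $v<e$, and let it be $m$ otherwise. Define $\pi_e^+$ in the same way for $v>e$. Each of these $2^{m+1}$ maps into $[m]$ is monotone, so the preimage of a cut is a partition into intervals. The new family consists of all such preimages that have no empty part.

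Let $E$ be a set of at least $4^s$ strings. Walk down the binary tree, always moving to a child that holds at least half of the remaining elements of $E$, and let $e$ be the leaf reached. The number of remaining elements falls to 1 and at most halves at each step. Elements are therefore discarded at $2s$ or more levels.

At $s$ or more of these levels, they are discarded on the same side. One of the maps $\pi_e^{\pm}$ then takes at least $s$ values on $E$. These values meet all the intervals of some cut in the given family, so $E$ meets all the intervals of its preimage. This proves the claim.

A separating family restricts to any initial segment, after discarding partitions with an empty part. Put $m_1=\lceil\log_2N\rceil$ and $m_2=\lceil\log_2m_1\rceil$. Start from all cuts of $[m_2]$ and apply the claim twice. With $q=4^{4^{d+1}}$, this gives a $q$-separating family on $[N]$ of size at most $4N\cdot4m_1\cdot m_2^d\le CN\log^2N$. ∎

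## Appendix B. Proof of Theorem 6

Call a word *admissible* if it has no subsequence $ababa$ with $a\ne b$. Let $\Lambda(m)$ be the maximum length of an admissible word on $m$ letters in which adjacent letters differ. Hart and Sharir (1986) proved that $\Lambda(m)=\Theta(m\alpha(m))$, where $\alpha$ is the inverse Ackermann function. We use only that $\Lambda(m)/m\to\infty$ and $\Lambda(m)=o(m^2)$.

**The class of a word.** Let $\omega$ be an admissible word, possibly infinite, over a countable alphabet $\Sigma$. Put $\mathcal X=\Sigma\times\mathbb N$, and call the first coordinate of a point its letter. A *run* is a finite sequence $p=(p_1,\dots,p_r)$ of points, possibly empty, whose letters are distinct and form a subsequence of $\omega$.

For a run $p$ and $\beta\in\{0,1\}^r$, set $h_{p,\beta}(p_j)=(p^j,\beta^j)$, and set $h_{p,\beta}(x)=0$ at all other points. Let $\mathcal H_\omega$ be the class of all these functions.

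**The dimension is bounded.** Suppose that $m$ points are shattered, and list them in any order. Apply Definition 1 in this order, each time choosing a nonzero label that keeps the remaining points shattered. We end with a hypothesis whose run contains all $m$ points.

A nonzero label determines the labels of all earlier points of the run, so none of those points can remain in a shattered tuple. The points thus occur in the run in the order listed. Hence their letters are distinct, and all $m!$ orderings of these letters are subsequences of $\omega$.

Take a finite prefix of $\omega$ containing these subsequences, delete the other letters, and merge adjacent repetitions. The resulting word still contains every ordering and has length at most $\Lambda(m)$. On the other hand, such a word has length at least $m(m+1)/2$. Indeed, some letter first occurs at position $m$ or later, and the rest of the word contains every ordering of the other $m-1$ letters. Thus $m(m+1)/2\le\Lambda(m)$, which bounds $m$ by an absolute constant.

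**The word.** Fix an integer $K\ge1$. For all sufficiently large $M$,
$$
\Lambda(M)\ge M\bigl(\Lambda(4K-1)+1\bigr).
$$
Take a word attaining $\Lambda(M)$, and cut from it $M$ consecutive segments of length $\Lambda(4K-1)+1$. Each segment contains at least $4K$ distinct letters. In each segment, keep one occurrence of each of $4K$ distinct letters, and delete everything else.

Next rename the letters. The first $K$ occurrences of a letter receive one new name, the next $K$ receive another, and so on. This preserves admissibility. The resulting word $\omega_{K,M}$ has $M$ segments of $4K$ distinct letters each. Every letter occurs at most $K$ times, and there are at most $M+4KM/K=5M$ letters.

Let $\omega$ be a concatenation of all the words $\omega_{K,M}$, on disjoint alphabets. It is admissible, and we take $\mathcal H=\mathcal H_\omega$.

**The labeling rule.** Fix $K$, let $T$ be large, and put $M=\lceil\sqrt{KT}\rceil$. Let $\nu$ be uniform on the product of the alphabet of $\omega_{K,M}$ with $[6T]$.

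Nature builds a run, and calls a letter *used* if it occurs in that run. The *current segment* is the first segment of $\omega_{K,M}$ that has at least $2K$ unused letters and comes after all segments that have already supplied a point.

If $x_t$ has not appeared before and its letter is an unused letter of the current segment, Nature *accepts* it. This means that Nature appends $x_t$ to the run, draws a fresh fair bit, and reveals the corresponding label. Any other new point receives label 0, and a repeated point receives its earlier label. This rule has no lookahead, and the final run and bits realize all the labels. Each acceptance costs the predictor at least $1/2$ in expectation.

Suppose the segments are exhausted after $r$ acceptances. Each of the other $M-r$ segments then contains more than $2K$ used letters, while used letters occupy at most $Kr$ positions. So $2K(M-r)\le Kr$, that is, $r\ge2M/3$.

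Until the segments are exhausted, each round is an acceptance with conditional probability at least
$$
\frac{2K}{5M}\cdot\frac56=\frac K{3M}.
$$
The number of acceptances therefore stochastically dominates $\min\{2M/3,\ \mathrm{Bin}(T,K/(3M))\}$. The binomial variable has mean $(1-o(1))\sqrt{KT}/3\le M/3$ and is concentrated around it. Hence
$$
\liminf_{T\to\infty}\frac{\tilde r_T^0(\mathcal H)}{\sqrt T}\ge\frac{\sqrt K}6.
$$
Since $K$ is arbitrary and $\mathcal H$ does not depend on $K$, the theorem follows. ∎
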